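# The Attouch–Brezis Sum Theorem for Accretive Operators in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question behind splitting methods is whether the sum of two $m$-accretive operators is again $m$-accretive. In Hilbert spaces this is guaranteed by the Attouch–Brezis condition, which asks that the cone generated by the difference of the domains be a closed subspace. We prove that the same condition suffices in every uniformly convex and uniformly smooth Banach space, and that in these spaces it characterizes the pairs whose sum stays $m$-accretive under small translations within that subspace. We also prove that the classical interior condition suffices in every uniformly smooth, locally uniformly convex space, although the Attouch–Brezis condition does not. The geometric hypotheses are sharp in the following sense: the Attouch–Brezis theorem holds in all ultrapowers of a space if and only if the space is uniformly convex and uniformly smooth. We give applications to splitting methods for two set-valued operators, to finite sums, and to the convexity of domains.

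## 1. Introduction

Let $A$ and $B$ be $m$-accretive operators in a real Banach space $X$. Splitting methods solve the inclusion

$$0\in (A+B)x \tag{1.1}$$

by working with $A$ and $B$ separately. The theory was developed in Hilbert spaces by Lions and Mercier [1] and Passty [2], among others. López, Martín-Márquez, Wang, and Xu [3] carried the forward-backward method over to uniformly convex and $q$-uniformly smooth spaces. In their convergence theorems $A$ is defined everywhere and is inverse strongly accretive, hence Lipschitz continuous. The sum $A+B$ is then automatically $m$-accretive.

When both operators are set-valued, as happens when both carry constraints, the $m$-accretivity of $A+B$ becomes the first question to settle. It provides the resolvents of the sum, the regularization path followed by Halpern-type methods, and the semigroup whose stationary points solve (1.1).

In Hilbert spaces the answer is classical. Rockafellar [4] proved that $A+B$ is maximal monotone if

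$$D(A)\cap\operatorname{int}D(B)\neq\emptyset. \tag{1.2}$$

Attouch [5] weakened (1.2) to $0\in\operatorname{int}(D(A)-D(B))$. The condition in general use today was introduced for convex functions by Attouch and Brezis [6]:

$$\bigcup_{t>0}t\,\big(D(A)-D(B)\big)\ \text{ is a closed linear subspace of }X. \tag{1.3}$$

It suffices for maximal monotone operators from a reflexive space into its dual [7, 8]. Counterexamples in nonreflexive spaces have recently been given, even under (1.2) [9, 10]. Unlike (1.2), condition (1.3) covers pairs in which neither domain has an interior point. Examples are operators on $L^p$ whose domains are the positive cone, unbounded linear operators with $D(A)+D(B)=X$, and constraints of lower dimension.

For accretive operators much less is available. There are perturbation theorems in which one operator is continuous or is dominated by the other [11, 12]. The closest result to ours is due to Prüss [13], who proved that (1.2) suffices when $X$ and $X^*$ are uniformly convex. To our knowledge, no sum theorem under (1.3), or under Attouch's condition, has been obtained for accretive operators outside Hilbert spaces.

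The Hilbert space proofs do not transfer. They bound the Yosida approximations $b_\lambda$ by pairing them with fixed vectors and using the uniform boundedness principle, or they use Fenchel duality. In a Banach space, $b_\lambda$ is paired with the duality map evaluated at a point that moves with $\lambda$, and the resulting inequalities are neither linear nor convex in the test point. We proceed differently. We first make (1.3) uniform, and then choose the test points so that their difference is parallel to $b_\lambda$ itself. If $b_\lambda$ were large, the norm would be almost constant on a segment of fixed length. This argument uses only the nonexpansiveness of resolvents.

We prove the following results.

1. If $X$ is uniformly convex and uniformly smooth, then (1.3) implies that $A+B$ is $m$-accretive (Theorem 3.7). The domains in (1.3) may be replaced by larger sets, such as their convex hulls or interpolation classes of arbitrarily small order.
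2. If $X$ is uniformly smooth and locally uniformly convex, then (1.2) implies that $A+B$ is $m$-accretive (Theorem 3.9). This extends the theorem of Prüss to a strictly larger class of spaces.
3. The sum theorem under (1.3) holds in all ultrapowers of $X$ exactly when $X$ is uniformly convex and uniformly smooth. For operators with linear graphs, it holds in $\ell^2(X)$ exactly when $X$ is uniformly convex and smooth (Theorem 3.10). Examples show that local uniform convexity is not enough in the first result and cannot be omitted from the second.

Section 2 collects the tools we need. The sum theorems and their converses are proved in Section 3. Section 4 contains the applications, including a strongly convergent splitting method for (1.1) in uniformly convex and $q$-uniformly smooth spaces.

## 2. Preliminaries

All spaces are real. We write $\mathcal B_Y$ for the closed unit ball of a subspace $Y\subset X$, and $\operatorname{cone}E=\bigcup_{t>0}tE$. Operators are identified with their graphs.

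If $X$ is *uniformly convex*, then for all $\rho,R>0$ there is $\delta>0$ such that

$$\Big\|\frac{p+p'}2\Big\|\le\max\{\|p\|,\|p'\|\}-\delta\quad\text{whenever }\|p\|,\|p'\|\le R,\ \ \|p-p'\|\ge\rho. \tag{2.1}$$

The space is *locally uniformly convex* if $\|p_n\|\to\|x\|$ and $\|x+p_n\|\to2\|x\|$ together imply $p_n\to x$.

If $X$ is smooth, $j:X\to X^*$ denotes the normalized duality map. It is monotone, that is, $\langle x-y,j(x)-j(y)\rangle\ge0$. If $X$ is uniformly smooth, then $X$ is reflexive and $j$ is uniformly continuous on bounded sets.

An operator $A\subset X\times X$ is *accretive* if each resolvent $J^A_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, is single-valued and nonexpansive. It is *$m$-accretive* if, in addition, $I+\lambda A$ is onto for one, and then for every, $\lambda>0$. We use the following standard facts about an $m$-accretive operator $A$; see [12].

- The graph of $A$ is closed, and $\|J^A_\lambda c-c\|\le\lambda\|a\|$ for $(c,a)\in A$.
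- The map $\lambda\mapsto J^A_\lambda c$ is continuous on $(0,\infty)$. It tends to $c$ as $\lambda\to0$ if $c\in\overline{D(A)}$.
- If $X$ is uniformly smooth, $(x_n,a_n)\in A$, $x_n\to x$, and $a_n\rightharpoonup a$, then $(x,a)\in A$.

In a smooth space, accretivity means that $\langle a-a',j(x-x')\rangle\ge0$ for all $(x,a),(x',a')\in A$. Sums of accretive operators are therefore accretive in such a space.

**Lemma 2.1** (see Bruck [14]). *Let $K$ be a bounded closed convex subset of a uniformly convex space $X$. There is a continuous, strictly increasing function $g$ with $g(0)=0$ such that*

$$g\big(\|T(\theta c+(1-\theta)c')-\theta Tc-(1-\theta)Tc'\|\big)\le\|c-c'\|-\|Tc-Tc'\|$$

*for all nonexpansive $T:K\to X$, all $c,c'\in K$, and all $\theta\in[0,1]$.*

**Lemma 2.2** (see Fitzpatrick, Hess, and Kato [15]). *An accretive operator in a uniformly smooth space is bounded on a neighborhood of each interior point of its domain.*

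Let $X$ be smooth and let $A$ and $B$ be $m$-accretive. For $\lambda>0$ put

$$B_\lambda=\lambda^{-1}(I-J^B_\lambda),\qquad C_\lambda=A+B_\lambda.$$

The operator $C_\lambda$ is accretive. It is $m$-accretive because $x\mapsto J^A_s(f-sB_\lambda x)$ is a strict contraction when $2s<\lambda$. For $f\in X$ define

$$x_\lambda=x_\lambda(f)=(I+C_\lambda)^{-1}f,\qquad y_\lambda=J^B_\lambda x_\lambda,\qquad b_\lambda=B_\lambda x_\lambda,\qquad a_\lambda=f-x_\lambda-b_\lambda. \tag{2.2}$$

Then $a_\lambda\in Ax_\lambda$, $b_\lambda\in By_\lambda$, and $x_\lambda-y_\lambda=\lambda b_\lambda$. The next lemma is the classical passage to the limit. We recall its short proof.

**Lemma 2.3** (see [11, 12, 16]). *Let $X$ be uniformly smooth. Suppose that, for small $\lambda$, the family $\{x_\lambda\}$ is bounded and $\|b_\lambda\|\le M$. Then $x_\lambda$ converges in norm to a point $x$ as $\lambda\to0$, and there is $b\in Bx$ with $\|b\|\le M$ and $f-x-b\in Ax$.*

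*Proof.* Adding the accretivity inequalities for $A$ and $B$ gives

$$\|x_\lambda-x_\mu\|^2\le\langle b_\lambda-b_\mu,\ j(y_\lambda-y_\mu)-j(x_\lambda-x_\mu)\rangle .$$

The two arguments of $j$ are bounded and differ by at most $(\lambda+\mu)M$. Hence $x_\lambda$ converges to some $x$, and $y_\lambda\to x$ as well. Any weak cluster point $b$ of $\{b_\lambda\}$ has the required properties. □

The last two results are needed only in Section 4.

**Lemma 2.4** (see Xu [17]). *Let $X$ be $q$-uniformly smooth, $1<q\le2$, and let $j_q(x)=\|x\|^{q-2}j(x)$, with $j_q(0)=0$. There is $\kappa_q>0$ such that, for all $x,h\in X$,*

$$0\le\|x+h\|^q-\|x\|^q-q\langle h,j_q(x)\rangle\le\kappa_q\|h\|^q .$$

**Theorem 2.5** (see Reich [18]). *Let $C$ be an $m$-accretive operator in a uniformly smooth space, with $C^{-1}(0)\ne\emptyset$. Then $J^C_tu\to Qu$ as $t\to\infty$ for every $u$, where $Q$ is the sunny nonexpansive retraction onto $C^{-1}(0)$.*

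## 3. Sum Theorems for Accretive Operators

In this section $A$ and $B$ are $m$-accretive operators in $X$. The sets of points that satisfy a bound on the size of $A$ need not be convex, so we work with a more flexible family of sets.

**Definition 3.1.** A nonempty bounded set $U\subset X$ is *tame for $A$* if

$$\omega_U(\mu):=\sup\{\|J^A_\lambda c-c\|:\ c\in U,\ 0<\lambda\le\mu\}\longrightarrow0\quad\text{as }\mu\to0 .$$

A countable union of tame sets is called *$\sigma$-tame*.

The function $\omega_U$ is finite and nondecreasing. Tame sets lie in $\overline{D(A)}$, and finite unions of tame sets are tame. If $(x,a)\in A$, then $x=J^A_\mu(x+\mu a)$, and so

$$\|x-c\|\le\|x+\mu a-c\|+\omega_U(\mu),\qquad c\in U,\ \mu>0. \tag{3.1}$$

The domain $D(A)$ is $\sigma$-tame, since it is the union of the sets $\{c:\|c\|\le n,\ Ac\cap n\mathcal B_X\neq\emptyset\}$. The larger interpolation classes (compare [19])

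$$D_\theta(A)=\Big\{c\in X:\ \sup_{0<\lambda\le1}\lambda^{-\theta}\|J^A_\lambda c-c\|<\infty\Big\},\qquad0<\theta\le1,$$

are $\sigma$-tame as well. We write $[U]=\{\theta c+(1-\theta)c':c,c'\in U,\ 0\le\theta\le1\}$.

**Lemma 3.2.** *Let $X$ be uniformly convex. If $U$ is tame for $A$, then so is $[U]$. Consequently, the convex hull of a $\sigma$-tame set is $\sigma$-tame.*

*Proof.* Apply Lemma 2.1 to $T=J^A_\lambda$ on the closed convex hull of $U$, with $\lambda\le\mu$. For $c,c'\in U$ the right-hand side is at most $2\omega_U(\mu)$. Hence, for small $\mu$,

$$\omega_{[U]}(\mu)\le g^{-1}(2\omega_U(\mu))+\omega_U(\mu).$$

If the tame sets $U_n$ increase, the convex hull of their union is the union of the sets $[U_n],[[U_n]],\dots$ over all $n$. □

We call the pair $(A,B)$ *transversal* if there are a closed subspace $Y$, sets $U$ and $V$ that are tame for $A$ and $B$ respectively, and a number $\rho>0$ such that

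$$D(A)-D(B)\subset Y,\qquad\rho\,\mathcal B_Y\subset\overline{U-V}. \tag{3.2}$$

In that case we put $\omega=\max\{\omega_U,\omega_V\}$.

**Lemma 3.3.** *Let $X$ be uniformly convex, and let $Y$ be the closed linear span of $D(A)-D(B)$. Suppose that $Y\subset\operatorname{cone}(E-F)$, where $E$ is $\sigma$-tame for $A$ and $F$ is $\sigma$-tame for $B$. Then (3.2) holds for some $U$, $V$, and $\rho$.*

*Proof.* Since $0\in Y$, there is $c_0\in E\cap F$. Write $E=\bigcup U_n$ and $F=\bigcup V_n$ as increasing unions of tame sets containing $c_0$. Put $W_n=[U_n]-[V_n]$. Taking convex combinations with $c_0$ shows that $\theta(U_n-V_n)\subset W_n$ for $0\le\theta\le1$. Therefore

$$Y=\bigcup_{n,k\ge1}k\,\big(W_n\cap(-W_n)\cap Y\big).$$

By Baire's theorem, the closure of one of the symmetric sets $W_n\cap(-W_n)\cap Y$ contains a ball $v_0+\rho\mathcal B_Y$. It then contains $-v_0+\rho\mathcal B_Y$ too. Taking midpoints, we see that $\rho\mathcal B_Y$ lies in the closure of $[[U_n]]-[[V_n]]$. Both of these sets are tame by Lemma 3.2. □

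Call $(x,a,y,b)$ a *Yosida quadruple* if $a\in Ax$, $b\in By$, and $x-y=\lambda b$ for some $\lambda>0$. The next lemma is the key to both sum theorems. It holds in every Banach space.

**Lemma 3.4.** *Assume (3.2), and let $(x,a,y,b)$ be a Yosida quadruple with $b\ne0$. Put*

$$e=\frac b{\|b\|},\qquad\tau=\rho+\|x-y\|,\qquad\mu=\frac{\tau}{2\|b\|}.$$

*Then there is $c\in U$ such that the vectors $p=x-c$ and $p'=p-\tau e$ satisfy*

$$\max\{\|p\|,\|p'\|\}\le\Big\|\frac{p+p'}2\Big\|+\omega(\mu)+\mu\,(2+\|a+b\|). \tag{3.3}$$

*Proof.* The vector $b$ is a positive multiple of $x-y\in Y$, so $e\in Y$. By (3.2) we can choose $c\in U$ and $c'\in V$ with $\|c'-c-\rho e\|\le\mu$. Since $y=x-\|x-y\|e$, it follows that

$$\|(y-c')-p'\|\le\mu .$$

Let $m=(p+p')/2$. Because $\mu b=\tau e/2$, we have $m=p-\mu b=p'+\mu b$. Inequality (3.1) for $A$ gives

$$\|p\|\le\|p+\mu a\|+\omega(\mu)=\|m+\mu(a+b)\|+\omega(\mu).$$

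The same inequality for $B$ gives

$$\|p'\|\le\|y-c'\|+\mu\le\|y-c'+\mu b\|+\omega(\mu)+\mu\le\|m\|+\omega(\mu)+2\mu .$$

These two estimates imply (3.3). □

### 3.1. The Attouch–Brezis Condition

Uniform convexity turns Lemma 3.4 into a bound for $b$ in terms of $a+b$.

**Proposition 3.5.** *Let $X$ be uniformly convex and let $(A,B)$ be transversal. For each $R>0$ there is $M>0$ such that every Yosida quadruple with $\|x\|,\|y\|\le R$ satisfies*

$$\|b\|\le M\,(1+\|a+b\|). \tag{3.4}$$

*Proof.* We may assume that $b\neq0$. In Lemma 3.4 we have $\rho\le\tau\le\rho+2R$. Thus $\|p-p'\|\ge\rho$, and $p,p'$ lie in a ball that depends only on $R$, $\rho$, and $U$. By (2.1) and (3.3), there is $\delta>0$, independent of the quadruple, such that

$$\delta\le\omega(\mu)+\mu(2+\|a+b\|).$$

Choose $\mu_0>0$ with $\omega(\mu_0)\le\delta/2$. Then either $\mu>\mu_0$ or $\mu(2+\|a+b\|)\ge\delta/2$. Since $\|b\|\le(\rho+2R)/(2\mu)$, each alternative gives (3.4). □

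To apply this estimate to (2.2), we must know that $\{x_\lambda\}$ is bounded. This is usually deduced from a common point of the two domains, but transversality does not provide such a point directly. We use a continuity argument instead.

**Lemma 3.6.** *Let $X$ be uniformly convex and uniformly smooth, and let $(A,B)$ be transversal. There are $c\in X$ and $s_0>0$ such that*

$$\|(I+s_0C_\lambda)^{-1}c-c\|\le1\qquad\text{for all }\lambda\in(0,1].$$

*Proof.* Let $R=2+\omega(1)+\sup\{\|w\|:w\in U\cup V\}$, and let $M$ be given by Proposition 3.5. Let $\kappa$ be the modulus of continuity of $j$ on $3\mathcal B_X$. Fix $\eta\in(0,1)$ with $(4M+1)\kappa(2\eta)\le1/8$. Then fix $\mu>0$ with $\omega(\mu)\le\eta$, and choose $c\in U$ and $c'\in V$ with $\|c-c'\|\le\eta$.

Put $c_A=J^A_\mu c$ and $c_B=J^B_\mu c'$. Both points are within $2\eta$ of $c$. There are $a_0\in Ac_A$ and $b_0\in Bc_B$ of norm at most $1/\mu$. Finally, choose $s_0\in(0,1]$ with $s_0(5+\omega(1))/\mu\le1/8$.

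Let $0<\lambda\le1$ and $0<s\le s_0$. Put $x=(I+sC_\lambda)^{-1}c$, $y=J^B_\lambda x$, and $b=B_\lambda x$. Then $c-x=s(a+b)$ for some $a\in Ax$, and $(x,a,y,b)$ is a Yosida quadruple. We claim that

$$\|x-c\|\le1\quad\Longrightarrow\quad\|x-c\|\le\tfrac12. \tag{3.5}$$

Suppose that $\|x-c\|\le1$. Then $\|y-c'\|\le\|x-c'\|+\omega(1)\le2+\omega(1)$, so $\|x\|,\|y\|\le R$. By (3.4),

$$s\|b\|\le2M,\qquad s\|a\|\le2M+1 .$$

The accretivity of $A$ gives

$$\langle a,j(x-c_A)\rangle\ge\langle a_0,j(x-c_A)\rangle\ge-\frac2\mu .$$

Since $x-y=\lambda b$, the monotonicity of $j$ and the accretivity of $B$ give

$$\langle b,j(x-c_B)\rangle\ge\langle b,j(y-c_B)\rangle\ge\langle b_0,j(y-c_B)\rangle\ge-\frac{3+\omega(1)}\mu .$$

Replacing $j(x-c_A)$ and $j(x-c_B)$ by $j(x-c)$, we obtain

$$\|x-c\|^2=-s\langle a+b,j(x-c)\rangle\le(4M+1)\kappa(2\eta)+\frac{s(5+\omega(1))}\mu\le\frac14 .$$

This proves (3.5).

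For fixed $\lambda$, the point $x$ depends continuously on $s$. It tends to $c$ as $s\to0$, because $c\in\overline{D(A)}=\overline{D(C_\lambda)}$. By (3.5), $\|x-c\|$ cannot take a value in $(1/2,1]$. It is therefore at most $1/2$ for all $s\in(0,s_0]$. □

For $v\in X$, let $B^v$ be the $m$-accretive operator defined by $B^vx=B(x-v)$.

**Theorem 3.7.** *Let $X$ be a uniformly convex and uniformly smooth Banach space. Let $A$ and $B$ be $m$-accretive operators in $X$, and let $Y$ be the closed linear span of $D(A)-D(B)$. The following statements are equivalent:*

(i) *$\operatorname{cone}(D(A)-D(B))$ is a closed linear subspace of $X$;*

(ii) *$Y\subset\operatorname{cone}(E-F)$ for some sets $E$ and $F$ that are $\sigma$-tame for $A$ and $B$, respectively;*

(iii) *there are tame sets $U$ for $A$ and $V$ for $B$ such that $\overline{U-V}$ contains a neighborhood of $0$ in $Y$;*

(iv) *$A+B^v$ is $m$-accretive for all $v$ in a neighborhood of $0$ in $Y$.*

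*When they hold, $A+B$ is $m$-accretive. Moreover, for each $R>0$ there is $M_R>0$ such that, whenever $w\in(A+B)x$ and $\|x\|+\|w\|\le R$,*

$$w=a+b\quad\text{for some }a\in Ax\text{ and }b\in Bx\text{ with }\|b\|\le M_R. \tag{3.6}$$

*Proof.* We first show that every transversal pair has an $m$-accretive sum and satisfies (3.6). Take $c$ and $s_0$ from Lemma 3.6, and put $z_\lambda=(I+s_0C_\lambda)^{-1}c$ for $0<\lambda\le1$. Then

$$z_\lambda=(I+C_\lambda)^{-1}\big(z_\lambda+s_0^{-1}(c-z_\lambda)\big).$$

For $\|f\|\le R$, nonexpansiveness gives

$$\|x_\lambda(f)-z_\lambda\|\le R+\|c\|+1+s_0^{-1}.$$

Hence $x_\lambda$, $y_\lambda=J^B_\lambda x_\lambda$, and $a_\lambda+b_\lambda=f-x_\lambda$ are bounded, uniformly for $0<\lambda\le1$ and $\|f\|\le R$. By Proposition 3.5, $\|b_\lambda\|\le M_R$ for some constant $M_R$.

Lemma 2.3 now provides $\bar x\in X$ and $b\in B\bar x$ with $\|b\|\le M_R$ and $f-\bar x-b\in A\bar x$. Thus $I+A+B$ is onto, and the accretive operator $A+B$ is $m$-accretive. If $w\in(A+B)x$ and we take $f=x+w$, then accretivity forces $\bar x=x$. This proves (3.6).

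We turn to the equivalences. If (i) holds, the cone in (i) equals $Y$, so (ii) holds with $E=D(A)$ and $F=D(B)$. Lemma 3.3 shows that (ii) implies (iii).

Assume (iii), say $\rho\mathcal B_Y\subset\overline{U-V}$, and let $v\in Y$ with $\|v\|\le\rho/2$. The set $V+v$ is tame for $B^v$, the set $D(A)-D(B^v)$ lies in $Y$, and

$$\tfrac\rho2\,\mathcal B_Y\subset\overline{U-(V+v)} .$$

So $(A,B^v)$ is transversal, and (iv) follows from the first part of the proof.

Finally, assume (iv). For small $v\in Y$ the operator $A+B^v$ has nonempty domain, which means that $v\in D(A)-D(B)$. Hence $\operatorname{cone}(D(A)-D(B))=Y$, and (i) holds. □

*Remark 3.8.* In (ii) one may take the convex hulls of the domains, or the classes $D_\theta(A)$ and $D_\theta(B)$ for any $\theta\in(0,1]$. Results on convex hulls are known for monotone operators [8]. We are not aware of the statement for general $\sigma$-tame sets even in Hilbert spaces. The closures of the domains cannot be used: two positive self-adjoint operators may have dense domains that meet only in $0$.

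### 3.2. The Interior Condition

Under (1.2), the set $U$ can be taken to be a single point. Lemma 3.4 then gives a local estimate under a local convexity assumption, and connectedness makes the conclusion global.

**Theorem 3.9.** *Let $X$ be uniformly smooth and locally uniformly convex. If $A$ and $B$ are $m$-accretive and $D(A)\cap\operatorname{int}D(B)\ne\emptyset$, then $A+B$ is $m$-accretive.*

*Proof.* After translating the variable and adding constants to the operators, we may assume that $0\in A0$, $0\in B0$, and $0\in\operatorname{int}D(B)$. By Lemma 2.2, some ball $V=\rho\mathcal B_X$ is tame for $B$. Thus (3.2) holds with $U=\{0\}$ and $Y=X$. Since $J^B_\lambda0=0$, every Yosida quadruple satisfies $\|y\|\le\|x\|$.

We claim that for each $\bar x\in X$ and $R>0$ there are $\eta\in(0,1]$ and $M>0$ such that, for all Yosida quadruples,

$$\|x-\bar x\|\le\eta\ \text{ and }\ \|a+b\|\le R\quad\Longrightarrow\quad\|b\|\le M. \tag{3.7}$$

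Otherwise there are quadruples with $x_n\to\bar x$, $\|a_n+b_n\|\le R$, and $\|b_n\|\to\infty$. In Lemma 3.4 the numbers $\tau_n\ge\rho$ are bounded, so $\mu_n\to0$. With $p_n'=x_n-\tau_ne_n$, inequality (3.3) yields

$$\max\{\|\bar x\|,\|p'_n\|\}\le\Big\|\frac{\bar x+p'_n}2\Big\|+o(1)\le\frac{\|\bar x\|+\|p'_n\|}2+o(1).$$

It follows that $\|p'_n\|\to\|\bar x\|$ and $\|\bar x+p'_n\|\to2\|\bar x\|$. Local uniform convexity gives $p'_n\to\bar x$. This contradicts $\|p'_n-x_n\|\ge\rho$ and proves (3.7).

Let $G$ be the set of all $f\in X$ for which $x_\lambda(f)$ converges in norm as $\lambda\to0$. It contains $0$, because $x_\lambda(0)=0$. It is closed, because the maps $x_\lambda(\cdot)$ are nonexpansive.

Let $f_0\in G$, with limit $\bar x$. Take $\eta$ and $M$ from (3.7) for $R=\|f_0\|+\|\bar x\|+2$. If $\|f-f_0\|\le\eta/2$ and $\lambda$ is small, then

$$\|x_\lambda(f)-\bar x\|\le\eta,\qquad\|a_\lambda+b_\lambda\|=\|f-x_\lambda(f)\|\le R .$$

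Hence $\|b_\lambda\|\le M$. By Lemma 2.3, $f$ belongs both to $G$ and to the range of $I+A+B$. So $G$ is open and is contained in that range. Since $X$ is connected, $G=X$. □

### 3.3. Necessity of the Geometric Assumptions

We say that $X$ has the *sum property* if $A+B$ is $m$-accretive for all $m$-accretive operators $A,B$ in $X$ that satisfy (1.3). It has the *linear sum property* if this holds whenever the two graphs are linear subspaces of $X\times X$.

If $P$ is a contractive linear projection, put

$$L_P=\operatorname{ran}P\times\ker P .$$

Every resolvent of $L_P$ equals $P$, so $L_P$ is $m$-accretive. In particular, if $w\in X$ and $\varphi\in X^*$ are unit vectors with $\varphi(w)=1$, then $P_{w,\varphi}=\varphi(\cdot)w$ is such a projection.

**Theorem 3.10.** *Let $X$ be a Banach space.*

(i) *If $X$ has the linear sum property, then $X$ is smooth and strictly convex.*

(ii) *If $X$ is smooth and uniformly convex, then $X$ has the linear sum property.*

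(iii) *The space $\ell^2(X)$ has the linear sum property if and only if $X$ is smooth and uniformly convex.*

(iv) *All ultrapowers of $X$ have the sum property if and only if $X$ is uniformly smooth and uniformly convex.*

*Proof.* (i) Suppose that a unit vector $w$ has two norming functionals $\varphi\ne\psi$. The sum of the operators associated with $P_{w,\varphi}$ and $P_{w,\psi}$ is $\mathbb Rw\times X$, which is not accretive.

Suppose next that two distinct unit vectors $w,w'$ have a common norming functional $\varphi$. The sum of the operators associated with $P_{w,\varphi}$ and $P_{w',\varphi}$ is $\{0\}\times\ker\varphi$, which is not $m$-accretive. In both cases (1.3) holds, because $D(A)-D(B)$ is a finite-dimensional subspace.

(ii) Let $A$ and $B$ have linear graphs and satisfy (1.3). The pair is transversal by Lemma 3.3. In (2.2) we have $\|y_\lambda\|\le\|x_\lambda\|\le\|f\|$, so $\{b_\lambda\}$ is bounded by Proposition 3.5. Along a sequence $\lambda\to0$ we have $x_\lambda\rightharpoonup x$ and $b_\lambda\rightharpoonup b$, and hence $y_\lambda\rightharpoonup x$. The graphs are closed subspaces, so they are weakly closed. Thus $b\in Bx$ and $f-x-b\in Ax$. The sum is accretive because $X$ is smooth.

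(iii) Smoothness and uniform convexity pass from $X$ to $\ell^2(X)$, so one implication follows from (ii). Conversely, suppose that $\ell^2(X)$ has the linear sum property. By (i), $X$ is smooth.

Assume that $X$ is not uniformly convex. There are $\varepsilon\in(0,1)$ and unit vectors $u_n,u_n'$ with $\|u_n-u'_n\|\ge2\varepsilon$ and $\|u_n+u'_n\|\to2$. A unit functional $\varphi_n$ norming $u_n+u'_n$ satisfies $\varphi_n(u_n)\to1$ and $\varphi_n(u'_n)\to1$. Apply the Bishop–Phelps–Bollobás theorem [20] to the pairs $(u_n,\varphi_n)$ and $(u'_n,\varphi_n)$, and discard finitely many indices. We obtain unit vectors $w_n,w'_n$ with norming functionals $\psi_n,\psi'_n$ such that

$$\|w_n\pm w'_n\|\ge\varepsilon,\qquad\|\psi_n-\psi'_n\|\to0 .$$

Let $P=\bigoplus P_{w_n,\psi_n}$ and $P'=\bigoplus P_{w'_n,\psi'_n}$ on $\ell^2(X)$.

For $|t|\le1$, the norm $\|w_n-tw'_n\|$ is at least $1-|t|$ and at least $\varepsilon-(1-|t|)$. By symmetry and homogeneity,

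$$\|sw_n-tw'_n\|\ge\frac\varepsilon2\max\{|s|,|t|\},\qquad s,t\in\mathbb R .$$

Hence $\operatorname{ran}P+\operatorname{ran}P'$ is closed, so $L_P$ and $L_{P'}$ satisfy (1.3). Also $\operatorname{ran}P\cap\operatorname{ran}P'=\{0\}$, so the range of $I+L_P+L_{P'}$ is $\ker P+\ker P'$. By hypothesis this is the whole space.

By the open mapping theorem, there is $K$ such that each unit vector can be written as $k+k'$ with $k\in\ker P$, $k'\in\ker P'$, and $\|k'\|\le K$. Apply this to the vector that has $w_n$ in the $n$th place and zeros elsewhere. We get

$$1=\psi_n(k'_n)=(\psi_n-\psi'_n)(k'_n)\le K\|\psi_n-\psi'_n\|,$$

which is false for large $n$.

(iv) Uniform convexity and uniform smoothness pass to ultrapowers, so Theorem 3.7 gives one implication. Conversely, by (i), an ultrapower of $X$ along a free ultrafilter on $\mathbb N$ is smooth and strictly convex. This forces $X$ to be uniformly smooth and uniformly convex [21]. □

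In particular, a finite-dimensional space has the sum property if and only if it is smooth and strictly convex.

*Example 3.11.* Let $N$ be a smooth norm on $\mathbb R^2$ that is not strictly convex. Let $E_n$ be the plane with the norm $(N(x)^2+n^{-1}|x|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm, and let $X$ be the $\ell^2$-sum of the spaces $E_n$. Then $X$ is not uniformly convex. On the other hand, $\ell^2$-sums preserve local uniform convexity and equi-uniform smoothness, so $\ell^2(X)$ is locally uniformly convex and uniformly smooth. In $\ell^2(X)$, condition (1.2) is sufficient by Theorem 3.9, while (1.3) is insufficient by Theorem 3.10(iii).

*Example 3.12.* The convexity assumption cannot be omitted from Theorem 3.9. In the uniformly smooth plane $(\mathbb R^2,N)$, take unit vectors $w_1\ne w_2$ with a common norming functional $\varphi$. Put $w_0=(w_1+w_2)/2$ and $d=w_2-w_1$. In the coordinates $x=sw_0+td$, define

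$$K_1=\{t\ge-s/2\},\qquad K_2=\{t\le s/2\}.$$

Let $A$ have domain $K_1$, with value $\{0\}$ in the interior and $-[0,\infty)d$ on the boundary. Let $B$ have domain $K_2$, with value $\{0\}$ in the interior and $[0,\infty)d$ on the boundary.

Every resolvent of $A$ equals $I$ on $K_1$ and $P_{w_1,\varphi}$ on its complement. It is continuous and is made of two contractive linear pieces, so it is nonexpansive. Hence $A$ is $m$-accretive, and the same argument applies to $B$. The point $w_0$ is interior to both domains. However, $\varphi\ge0$ on $K_1\cap K_2$ and $\varphi(d)=0$, so the range of $I+A+B$ lies in the half-plane $\{\varphi\ge0\}$.

We do not know whether every smooth, uniformly convex space has the sum property for nonlinear operators.

## 4. Applications

### 4.1. A Splitting Method for Two Set-Valued Operators

Under the assumptions of Theorem 3.7, problem (1.1) has a solution whenever $D(A)\cap D(B)$ is bounded. Indeed, $J_1^{A+B}$ maps the closed convex hull of this set into itself, and Browder's fixed point theorem [22] applies.

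To compute a solution, we combine products of resolvents with vanishing steps, as in Passty [2], with the iterative regularization of Bruck [23]. These devices are classical. Theorem 3.7 supplies what is needed to use them here: the regularization path exists, and the elements $b$ along it can be chosen bounded.

**Theorem 4.1.** *Let $X$ be uniformly convex and $q$-uniformly smooth, $1<q\le2$. Let $A$ and $B$ be $m$-accretive operators that satisfy (1.3), and assume that $S=(A+B)^{-1}(0)\ne\emptyset$. Let $r_n,\varepsilon_n>0$ and $\alpha_n=r_n\varepsilon_n$ satisfy*

(i) *$\varepsilon_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$r_n^q/\alpha_n\to0$;*

(iii) *$|\varepsilon_{n+1}-\varepsilon_n|/(\varepsilon_n\alpha_n)\to0$.*

*Then, for all $u,x_1\in X$, the sequence*

$$x_{n+1}=J^A_{r_n/(1+\alpha_n)}\Big(\frac{\alpha_nu+J^B_{r_n}x_n}{1+\alpha_n}\Big) \tag{4.1}$$

*converges in norm to $Qu$, where $Q$ is the sunny nonexpansive retraction onto $S$.*

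For instance, one may take $r_n=n^{-1/2}$ and $\varepsilon_n=n^{-\gamma}$ with $0<\gamma<(q-1)/2$.

*Proof.* By Theorem 3.7 the points $z_n=J^{A+B}_{1/\varepsilon_n}u$ exist, and $z_n\to Qu$ by Theorem 2.5. By (3.6) we can write

$$\varepsilon_n(u-z_n)=a_n+b_n,\qquad a_n\in Az_n,\quad b_n\in Bz_n,\quad\|b_n\|\le M .$$

The accretivity of $A+B$ gives $\varepsilon_n\|z_{n+1}-z_n\|\le|\varepsilon_{n+1}-\varepsilon_n|\,\|u-z_{n+1}\|$. By (iii), $\|z_{n+1}-z_n\|=o(\alpha_n)$.

Put $y_n=J^B_{r_n}x_n$ and $d_n=\|x_n-z_n\|$. Since

$$z_n=J^A_{r_n/(1+\alpha_n)}\Big(\frac{\alpha_nu+z_n-r_nb_n}{1+\alpha_n}\Big),$$

we have $(1+\alpha_n)\|x_{n+1}-z_n\|\le\|y_n-z_n+r_nb_n\|$. The accretivity of $B$ and the first inequality of Lemma 2.4 give

$$qr_n\langle b_n,j_q(y_n-z_n)\rangle\le q\langle x_n-y_n,j_q(y_n-z_n)\rangle\le d_n^q-\|y_n-z_n\|^q .$$

The second inequality of Lemma 2.4 then yields $\|y_n-z_n+r_nb_n\|^q\le d_n^q+\kappa_qM^qr_n^q$. Consequently,

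$$d_{n+1}\le\frac{(d_n^q+\kappa_qM^qr_n^q)^{1/q}}{1+\alpha_n}+o(\alpha_n). \tag{4.2}$$

Fix $\eta>0$. For $D\ge\eta$ and $t\ge0$ we have $(D^q+t)^{1/q}\le D+t\eta^{1-q}$. Conditions (i) and (ii) imply that $\alpha_n\to0$. So (4.2) and (ii) give, for all large $n$,

$$d_{n+1}\le\frac{\max\{d_n,\eta\}+\eta\alpha_n}{1+\alpha_n},\qquad\text{and hence}\qquad(d_{n+1}-\eta)_+\le\frac{(d_n-\eta)_+}{1+\alpha_n}.$$

Since $\sum\alpha_n=\infty$, we obtain $\limsup d_n\le\eta$. As $\eta$ is arbitrary, $x_n-z_n\to0$. □

### 4.2. Compressions and Finite Sums

The first corollary is an accretive counterpart of the rule for operators of the form $T^*\circ\partial g\circ T$ in Hilbert spaces.

**Corollary 4.2.** *Let $X$ be uniformly convex and uniformly smooth, let $A$ be $m$-accretive, and let $P$ be a contractive linear projection onto $Z$. If $\operatorname{cone}(D(A)-Z)$ is a closed subspace, then $\{(x,Pa):x\in Z,\ a\in Ax\}$ is $m$-accretive in $Z$.*

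*Proof.* This operator is contained in $A+L_P$, which is $m$-accretive by Theorem 3.7. It is therefore accretive. Given $f\in Z$, solve $f\in x+Ax+L_Px$ and apply $P$. □

**Corollary 4.3.** *Let $A_1,\dots,A_k$ be $m$-accretive operators in a uniformly convex and uniformly smooth space $X$. Suppose that*

$$\operatorname{cone}\{(x_1-x,\dots,x_k-x):\ x_i\in D(A_i),\ x\in X\}$$

*is a closed subspace of $X^k$. Then $A_1+\dots+A_k$ is $m$-accretive.*

*Proof.* Give $X^k$ the $\ell^2$-norm. Apply Corollary 4.2 to $A_1\times\dots\times A_k$ and the averaging projection onto the diagonal. The compressed operator is $k^{-1}(A_1+\dots+A_k)$. □

### 4.3. Convexity of Differences of Domains

The domain of an $m$-accretive operator need not be convex. Nevertheless, the following statement, known for monotone operators in reflexive spaces [8], holds in the present setting.

**Corollary 4.4.** *Let $A$ and $B$ be $m$-accretive operators in a uniformly convex and uniformly smooth space, and let $0<\theta\le1$. Then*

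$$\operatorname{int}\big(D(A)-D(B)\big)=\operatorname{int}\big(\operatorname{conv}D_\theta(A)-\operatorname{conv}D_\theta(B)\big).$$

*In particular, $\operatorname{int}(D(A)-D(B))$ is convex.*

*Proof.* The left-hand side is clearly contained in the right-hand side. Let $v$ belong to the right-hand side. By Lemma 3.2, the pair $(A,B^v)$ satisfies condition (ii) of Theorem 3.7, with $Y=X$. By condition (iv), $A+B^{v'}$ has nonempty domain for all $v'$ near $v$. Hence $v\in\operatorname{int}(D(A)-D(B))$. □

### 4.4. Generators of Linear Semigroups

**Corollary 4.5.** *Let $-A$ and $-B$ generate strongly continuous linear contraction semigroups on a smooth, uniformly convex space $X$. If $D(A)+D(B)=X$, then $-(A+B)$, with domain $D(A)\cap D(B)$, generates a strongly continuous contraction semigroup.*

*Proof.* By Theorem 3.10(ii), $A+B$ is $m$-accretive. A single-valued linear $m$-accretive operator in a reflexive space is densely defined, so the Lumer–Phillips theorem applies. □
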